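# Asymptotically Optimal Kernel Functions for the Full-NT Feasibility Step in SDP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bouali and Kabbaj proposed an infeasible interior-point algorithm for semidefinite programming (SDP) whose full Nesterov-Todd (NT) feasibility step comes from a kernel function with derivative $t-t^{-p}$, $p\in[0,1]$. We ask how large the barrier update can be if every iterate with proximity at most $\tau$ must be sent to a positive definite iterate with proximity at most $\sigma$. For every fixed $C^2$ kernel $\psi$, we find this threshold, with a matching example, as the matrix order $n$ tends to infinity and to first order in $\tau$. To this order only $\psi''(1)$ matters. As $\sigma$ varies, the best values of $\psi''(1)-1$ fill exactly the interval $[0,1]$, and the Newton direction is best only for $\sigma\le 0.196\ldots$. We also show that, for positivity of steps from exact centers, the threshold is asymptotically smaller for monotone semidefinite complementarity problems than for SDP or monotone linear complementarity problems.

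**Keywords:** Semidefinite Programming; Infeasible Interior-Point Methods; Kernel Functions; Worst-Case Examples

## 1. Introduction

We consider the pair of problems

$$(P)\quad \min\{Tr(CX): Tr(A_iX)=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$(D)\quad \max\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},$$

with $C\in\mathbb S^n$ and linearly independent $A_i\in\mathbb S^n$.

Full-step infeasible methods were introduced by Roos [2] and carried over to SDP by Mansouri and Roos [3]. Kernel functions entered the feasibility step in [4,5], and Gu *et al.* [6] aimed that step at the next center. Bouali and Kabbaj [1] combine these ideas, using

$$\psi_p(t)=\int_1^t(s-s^{-p})\,ds,\qquad p\in[0,1].\tag{1}$$

The value $p=1$ gives the Newton direction. Their main estimate is that, with the update $\theta=1/(8n)$, proximity at most $1/16$ before the step gives proximity at most $1/\sqrt2$ after it. The estimate is the same for all $p$, and they suggest looking at other kernels.

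Later work improved the iteration bound [7] or widened the class of directions (see [8] for a recent account). Such sufficient conditions cannot show that one kernel is better than another. The closest negative result is the example of Gu and Roos [9], which shows that the analysis of [2] cannot give updates of larger order than $1/n$. Related in spirit is Hildebrand's exact analysis [10] of the best Newton step length for self-concordant functions. Neither work compares kernels.

We compare all kernels. Let $\theta_n$ be the threshold below which proximity $\tau$ always leads to proximity at most $\sigma$. Letting first $n\to\infty$ and then $\tau\to0$, we prove

$$n\theta_n=c_\sigma\big(1-\gamma_\sigma(p)\,\tau\big)+o(\tau),\qquad p=\psi''(1)-1,$$

with explicit $c_\sigma$ and $\gamma_\sigma$ (Theorem 8). The minimizers of $\gamma_\sigma$, for $0<\sigma\le\infty$, form exactly the interval $[0,1]$ (Theorem 9). So, to this order, no fixed kernel improves on the family (1), and no member of the family can be dropped. For $\sigma=1/\sqrt2$, the best parameter is $p\approx0.237$. As in the estimate of [1], the worst case is taken over all iterates in the neighborhood, whether or not a run visits them.

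We write $\langle A,B\rangle=Tr(AB)$ and let $\lambda(A)$ be the vector of eigenvalues in decreasing order. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\|q\|$ is the Euclidean norm of a vector.

## 2. The Statement of the Algorithm

The algorithm starts at $X^0=S^0=\zeta I$, $y^0=0$. Throughout, we assume that there is an optimal pair with $X^*S^*=0$ and $\|X^*+S^*\|_2\le\zeta$. After dividing $b$ and $C$ by $\zeta$, we may take $\zeta=1$.

### 2.1. The Perturbed Problem

Let $\mathcal L=\{Z\in\mathbb S^n:Tr(A_iZ)=0\text{ for all }i\}$. An *iterate* at level $\nu\in(0,1]$ is a pair $X,S\succ0$ that is feasible for the perturbed problems of [1], that is,

$$\big(X-(1-\nu)X^*-\nu I,\ S-(1-\nu)S^*-\nu I\big)\in\mathcal L\times\mathcal L^\perp.\tag{2}$$

The barrier parameter is $\mu=\nu$. Let $D\succ0$ be the NT scaling, so that $V:=D^{-1}XD^{-1}/\sqrt\mu=DSD/\sqrt\mu$. The proximity $\delta(X,S;\mu)=\delta(V)=\frac12\|V^{-1}-V\|_F$ satisfies

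$$4\delta^2=Tr(XS)/\mu+\mu\,Tr(X^{-1}S^{-1})-2n.\tag{3}$$

### 2.2. The Feasibility Step Based on a Kernel Function

By a kernel we mean a $C^2$ function on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$. We require no barrier property, which $\psi_p$ lacks for $p<1$. For any kernel we put

$$p=\psi''(1)-1,\qquad u=(1-p)/2.$$

Let $U=V/\sqrt{1-\theta}$, $D_X=D^{-1}\Delta XD^{-1}/\sqrt\mu$ and $D_S=D\Delta SD/\sqrt\mu$. The feasibility step is the unique solution of

$$\begin{gathered}\big(\Delta X+\theta\nu(I-X^*),\ \Delta S+\theta\nu(I-S^*)\big)\in\mathcal L\times\mathcal L^\perp,\\ D_X+D_S=-\sqrt{1-\theta}\,\psi'(U).\end{gathered}\tag{4}$$

The algorithm takes this step in full and multiplies $\nu$ and $\mu$ by $1-\theta$. It then takes full NT centering steps until $\delta\le\tau$. Define

$$R=-\tfrac12\psi'(U),\qquad Q=\frac{D_X-D_S}{2\sqrt{1-\theta}},\qquad U_\pm=U+R\pm Q.\tag{5}$$

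With $\mu^+=(1-\theta)\mu$, the feasibility step produces $X^f=\sqrt{\mu^+}DU_+D$ and $S^f=\sqrt{\mu^+}D^{-1}U_-D^{-1}$. Their proximity is $\delta(U_+,U_-;1)$.

### 2.3. The Largest Safe Update

Fix $\sigma\in(0,\infty]$. The step *fails* unless $U_\pm\succ0$ and $\delta(U_+,U_-;1)\le\sigma$. For $\sigma=\infty$ only positivity is required.

Let $\theta_n(\psi,\tau,\sigma)$ be the infimum of those $\theta\in(0,1)$ for which the step fails at some iterate with $\delta\le\tau$ of some problem of order $n$. We set it to $1$ if there is no such $\theta$.

## 3. Some Technical Results

We do not use Lemma 12 of [1], which evaluates $Tr((A+B)^{-1})$ by adding eigenvalues. It does not hold for $A=\mathrm{Diag}(1,3)$ and $B=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, in any ordering. We rely on the following inequality instead.

**Lemma 1** (Bhatia and Kittaneh [11]). *If $A,B\succeq0$, then $\lambda_j(A+B)\ge2\sqrt{\lambda_j(AB)}$ for every $j$.*

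For $|t|<1$ let

$$f(t)=\frac{t^4}{1-t^2},\qquad \phi(t)=\frac1{(1-t^2)^2}-1,$$

so that $f'(t)=2t\phi(t)$. For a vector $q$ of any length, put $q_+=\max(0,\max_i q_i)$, $q_-=\max(0,-\min_i q_i)$, and

$$h(q)=\frac{q_+q_-}{q_++q_-},\qquad J(q)=\frac{\|q\|^2}{h(q)},$$

$$N(q)=\inf\Big\{s>\|q\|_\infty:\sum_i f(q_i/s)\le4\sigma^2\Big\}.$$

Here $h(0)=0$, and $J$ is used only where $h>0$. All three functions are even and positively homogeneous of degree one, and $h$ is Lipschitz in $(q_+,q_-)$. For $\sigma=\infty$ we have $N(q)=\|q\|_\infty$.

**Lemma 2.** *On the curve $\{0<y\le x,\ N(x,y)=1\}$, the function $J(x,-y)=(x^2+y^2)(1/x+1/y)$ has a unique minimizer $(\alpha,\beta)$. It depends continuously on $\sigma\in(0,\infty]$. We have $\alpha=\beta$ if and only if*

$$\sigma\le\sigma_0:=\frac{t_0}{\sqrt{2(1-t_0)}}=0.196\ldots,\qquad t_0=\frac{9-\sqrt{57}}6.$$

*For $\sigma<\infty$ we have $\alpha<1$. For $\sigma=\infty$ we have $\alpha=1$ and $2\beta^3+\beta^2=1$.*

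*Proof.* The curve is parametrized by $y/x\in(0,1]$, and $J\to\infty$ as $y/x\to0$. So a minimizer exists. For $\sigma=\infty$ we have $x=1$ and $J=1+y+y^2+1/y$, which gives the claim.

Let $\sigma<\infty$, $s=4\sigma^2$ and $E=x^2+y^2$. The equation $f(x)+f(y)=s$ is equivalent to

$$x^2y^2=\frac{E^2+sE-s}{s+2+E}.$$

Hence $z=1/E$ determines the point, and $z$ ranges over an interval. In this variable,

$$W:=\Big(\frac E{xy}\Big)^2=\frac{s+2+1/z}{1+sz-sz^2},\qquad J^2=\frac{W+2\sqrt W}{z}.$$

The numerator of $W$ is log-convex and its denominator is positive and concave. So $W$ is log-convex and $J^2$ is strictly log-convex. This proves uniqueness.

On the curve $W\ge4$, with equality at $x=y$. At that point

$$z(\log W)'=(1-x^2)(2-x^2)>0,\qquad z(\log J^2)'=\tfrac34(1-x^2)(2-x^2)-1.$$

The first relation shows that this point is the left end of the interval. By the second, it is the minimizer exactly when $x^2\le t_0$, that is, when $\sigma\le\sigma_0$.

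Finally, $N(1,t)$ is jointly continuous in $(\sigma,t)\in(0,\infty]\times[0,1]$. So the unique minimizer of $J(1,-t)/N(1,t)$ is continuous in $\sigma$. ∎

We call $(\beta,-\alpha)$ and $(\alpha,-\beta)$ the *extremal pairs*, and we set

$$c_\sigma=J(\alpha,-\beta),\quad \eta=\frac2{\alpha^2+\beta^2},\quad \kappa=\frac{\alpha\beta(\alpha^2+\beta^2)}{2(\alpha+\beta)},\quad\Lambda(t)=\frac{\kappa}{|t|^3}.$$

Since $N\ge\|\cdot\|_\infty$, we have $c_\sigma\le c_\infty<4$.

Let $\bar q$ be an extremal pair. For $\sigma<\infty$ put $w_i=\phi(\bar q_i)/\sum_j\bar q_j^2\phi(\bar q_j)$. For $\sigma=\infty$ put $w_i=1$ if $|\bar q_i|=1$, and $w_i=0$ otherwise. At $\bar q$,

$$q_i\partial_i\log N=\bar q_i^2w_i,\qquad q_i\partial_i\log J=\eta\bar q_i^2\big(1-\Lambda(\bar q_i)\big).$$

The ratio $J/N$ is smooth near $\bar q$ and minimal there, so

$$w_i=\eta\big(1-\Lambda(\bar q_i)\big).\tag{6}$$

In particular $\Lambda(\beta)\le1$, with equality for $\sigma=\infty$.

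**Lemma 3.** *Let $h(q)>0$, $q'=(q_+,-q_-)$ and $\|q\|^2=(1+z)\|q'\|^2$. Then*

$$N(q')\le N(q)\le(1+2z)^{1/4}N(q'),\qquad J(q)\ge c_\sigma N(q).$$

*If $N(q)\to1$ and $J(q)\to c_\sigma$ along a sequence, then $z\to0$ and a subsequence of $q'$ tends to an extremal pair.*

*Proof.* Clearly $N(q')\le N(q)$, with equality for $\sigma=\infty$. Let $\sigma<\infty$ and normalize $N(q)=1$. Put $M=\|q\|_\infty$.

Since $f(t)/t^2$ increases with $|t|$, the entries outside $q'$ contribute at most $z\|q'\|^2f(M)/M^2\le2zf(M)$ to $\sum f(q_i)$. Thus $(1+2z)\sum f(q_i')\ge4\sigma^2$. As $f(st)\ge s^4f(t)$ when $s\ge1$ and $|st|<1$, we get $N((1+2z)^{1/4}q')\ge1$.

For every $\sigma$ it follows that

$$\frac{J(q)}{N(q)}\ge\frac{1+z}{(1+2z)^{1/4}}\cdot\frac{J(q')}{N(q')}.$$

The first factor increases strictly from $1$, and Lemma 2 gives the remaining claims. ∎

**Lemma 4.** *Let $Q=\mathrm{Diag}(q)$ with $\|q\|_\infty\le s<1$, and let $Y\in\mathbb S^n$ with $\|Y\|_F\le(1-s)/2$. Then $I+Y\pm Q\succ0$ and*

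$$4\delta(I+Y+Q,I+Y-Q;1)^2=\sum_if(q_i)-2\sum_i\phi(q_i)Y_{ii}+O(\|Y\|_F^2),$$

*with a constant depending only on $s$.*

*Proof.* Positivity is clear. With $M_\pm=(I\pm Q)^{-1}$, insert

$$(I+Y\pm Q)^{-1}=M_\pm-M_\pm YM_\pm+M_\pm Y(I+Y\pm Q)^{-1}YM_\pm$$

into (3). The terms without $Y$ sum to $\sum f(q_i)$. The linear terms sum to $2Tr\,Y-2Tr(Y(I-Q^2)^{-2})$. Every other term is the trace of a product with two factors $Y$ whose remaining factors have bounded spectral norm. ∎

We measure failure by

$$\chi=\begin{cases}4\delta(U_+,U_-;1)^2-4\sigma^2,&\sigma<\infty,\\ -\min\{\lambda_{\min}(U_+),\lambda_{\min}(U_-)\},&\sigma=\infty.\end{cases}$$

Where $\chi$ is defined, failure implies $\chi\ge0$, and $\chi>0$ implies failure.

**Lemma 5.** *Let $\tau\to0$ along a sequence. For each $\tau$, let $U\succ0$ and $Q=\mathrm{Diag}(q)$ have a common order, which may grow. Suppose that $\|U-I\|_F=O(\tau)$, that $(q_1,q_2)$ tends to an extremal pair $\bar q$, and that $\sum_{i\ge3}q_i^2\to0$. Define $R$ and $U_\pm$ by (5), and put $e_i=U_{ii}-1$. Then $\chi$ is eventually defined and, for a constant $\chi_0>0$,*

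$$\frac{h(q)}{h\big(\lambda(U^{-1}(R+Q))\big)}=1+\eta\sum_{i=1}^2\Lambda(\bar q_i)\bar q_i(1-u+\bar q_i)e_i+o(\tau),\tag{7}$$

$$\chi=(\chi_0+o(1))\Big(N(q)-1-u\sum_{i=1}^2w_ie_i\Big)+o(\tau).\tag{8}$$

*Proof.* Put $Z=U-I$. In the Frobenius norm, $R=-(1-u)Z+o(\tau)$, and hence

$$U^{-1/2}(R+Q)U^{-1/2}=Q-(1-u)Z-\tfrac12(ZQ+QZ)+o(\tau).$$

The extreme eigenvalues $q_1,q_2$ of $Q$ are simple, with gaps bounded away from zero. They therefore move to $q_i-(1-u+\bar q_i)e_i+o(\tau)$. Now $1/h$ is the sum of the reciprocals of their absolute values, and $h(\bar q)=\eta\kappa$. This gives (7).

Next, $U_\pm=I+Y\pm Q$ with $Y=uZ+o(\tau)$. If $\sigma=\infty$, let $i$ be the index with $|\bar q_i|=1$. The same eigenvalue perturbation gives $\chi=|q_i|-1-ue_i+o(\tau)$, which is (8).

If $\sigma<\infty$, put $\chi_0=2\sum_j\bar q_j^2\phi(\bar q_j)$. Lemma 3 gives $N(q)\to1$, so the mean value theorem yields

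$$\sum f(q_i)-4\sigma^2=\sum f(q_i)-\sum f\big(q_i/N(q)\big)=(\chi_0+o(1))(N(q)-1).$$

Lemma 4 applies because $\alpha<1$. Its linear terms with $i\ge3$ sum to $o(\tau)$, since $\phi(t)=O(t^2)$. This proves (8). ∎

## 4. Analysis of the Feasibility Step

### 4.1. Upper Bound for $\|Q\|_F$

We introduce the positive semidefinite matrices

$$F_X=\frac{D^{-1}X^*D^{-1}}{\sqrt\nu},\qquad G_X=\sqrt\nu\,D^{-1}(I-X^*)D^{-1},$$

$$F_S=\frac{DS^*D}{\sqrt\nu},\qquad G_S=\sqrt\nu\,D(I-S^*)D,$$

and put $H_X=F_X+G_X$, $H_S=F_S+G_S$ and $T=H_X+H_S$. With $\bar{\mathcal L}=D^{-1}\mathcal LD^{-1}$, the inclusions in (2) and (4) become

$$(V-H_X,\ V-H_S),\ \ (D_X+\theta G_X,\ D_S+\theta G_S)\ \in\ \bar{\mathcal L}\times\bar{\mathcal L}^\perp.\tag{9}$$

**Lemma 6.** *Let $\delta(V)\le1$, $n\ge8$ and $\theta\le4/n$. Then $\|R\|_F+\|Q\|_F=O(1)$ and*

$$\|Q\|_F^2-\|R\|_F^2\le n\theta\,\max_\pm h\big(\lambda(U^{-1}(R\pm Q))\big)+O(n^{-1/4}).$$

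*The constants depend only on $\psi$.*

*Proof.* The eigenvalues of $V$ lie in $[\sqrt2-1,\sqrt2+1]$, and $\|V-I\|_F\le2$. Hence $\|V\|_F^2=n+O(\sqrt n)$, $\|U-V\|_F=O(n^{-1/2})$ and $\|R\|_F=O(1)$.

The product $H_XH_S$ is similar to $(1-\nu)(X^*+S^*)+\nu I$, so its eigenvalues lie in $(0,1]$. As in [2,3], orthogonality of the first pair in (9) gives

$$\langle V,T\rangle=\|V\|_F^2+\langle H_X,H_S\rangle,\tag{10}$$

and so $Tr\,T=O(n)$. The second pair gives

$$(1-\theta)\big(\|Q\|_F^2-\|R\|_F^2\big)=\theta\langle D_X,G_S\rangle+\theta\langle D_S,G_X\rangle+O(1/n).\tag{11}$$

The right side is $O(1+\|Q\|_F)$, so $\|Q\|_F=O(1)$. Orthogonality between the two pairs then gives

$$\theta\langle D_X,H_S\rangle=O(n^{-1/2}),\qquad\theta\langle D_S,H_X\rangle=O(n^{-1/2}).\tag{12}$$

Let $\Pi$ be the orthogonal projector onto $k=\lceil\sqrt n\rceil$ leading eigenvectors of $T$. For $0\preceq M\preceq T$ write $M'=\theta\,\Pi M\Pi$. We have

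$$\|(I-\Pi)M\|_F^2\le\lambda_{k+1}(T)\,Tr\,M\le(Tr\,T)^2/k.$$

Therefore

$$\|M-\Pi M\Pi\|_F=O(n^{3/4}),\qquad\|\theta M-M'\|_F=O(n^{-1/4}).\tag{13}$$

Put $T_0=T-\Pi T\Pi$. By Lemma 1,

$$Tr\,T_0\ge\sum_{j>k}2\sqrt{\lambda_j(H_XH_S)}\ge\langle H_X,H_S\rangle-k.$$

Also $\langle V,T_0\rangle=Tr\,T_0+O(n^{3/4})$ by (13). Subtracting this from (10) and multiplying by $\theta$, we obtain

$$\langle V,T'\rangle\le n\theta+O(n^{-1/4}).\tag{14}$$

Let $g=\lambda(V^{-1}D_X)=\lambda(U^{-1}(R+Q))$, so that $-g_-V\preceq D_X\preceq g_+V$. By (12) and (13), the number $\theta\langle D_X,G_S\rangle$ equals both $\langle D_X,G_S'\rangle$ and $-\langle D_X,F_S'\rangle$ up to $O(n^{-1/4})$. Up to this error it is therefore at most

$$\min\{g_+\langle V,G_S'\rangle,\ g_-\langle V,F_S'\rangle\}\le h(g)\langle V,H_S'\rangle.$$

The same argument applies to $\theta\langle D_S,G_X\rangle$. Adding the two bounds and using (11) and (14) proves the lemma. ∎

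### 4.2. A Worst-Case Example

Lemma 6 is attained in the limit by diagonal problems with one constraint.

**Lemma 7.** *Let $v,q\in\mathbb R^2$ with $v>0$. Put $r_i=-\psi'(v_i)/2$, $d=r+q$ and $E=\|q\|^2-\|r\|^2$. Suppose that $d_1>0>d_2$ and $E>0$, and let*

$$c=\frac{E}{h(d_1/v_1,\ d_2/v_2)}=E\Big(\frac{v_1}{d_1}-\frac{v_2}{d_2}\Big).$$

*For all large $n$ there are a diagonal problem with $m=1$ and a diagonal iterate with $Tr(XS)=n\mu$ such that the following holds. As $n\to\infty$, $\delta(V)\to\delta(\mathrm{Diag}(v))$, and for $\theta=c/n$ the matrices $U_\pm$ are diagonal, with first two entries tending to $v+r\pm q$. If $v=(1,1)$, then $V=I$.*

*Proof.* Put $\omega=-Ev_2/(cd_2)\in(0,1)$ and $\nu=n^{-2}$. Extend $v$ by equal positive entries $v_3=\dots=v_n$ so that $\sum v_i^2=n$. For $\xi>0$ let

$$x=\Big(\xi n,\ \frac\omega n,\ \frac{v_3}n,\dots,\frac{v_n}n\Big),\qquad s_i=\frac{\nu v_i^2}{x_i},$$

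and $X=\mathrm{Diag}(x)$, $S=\mathrm{Diag}(s)$. Define the problem by

$$C=\mathrm{Diag}(0,1,0,\dots,0),\qquad A_1=S-(1-\nu)C-\nu I,\qquad b_1=0.$$

Then $X^*=0$, $S^*=C$ is an optimal pair with $\|X^*+S^*\|_2=1$. The dual half of (2) holds by construction. The primal half requires that

$$\nu^{-1}\langle A_1,X-\nu I\rangle=n(1-\xi-\omega)+O(1)$$

vanish. By the intermediate value theorem, this happens for some $\xi=\xi_n\to1-\omega$.

The space $\bar{\mathcal L}^\perp$ is spanned by $\theta(H_S-V)$. By (9), $D_S+\theta G_S$ is the projection of $D_X+D_S+\theta G_X+\theta G_S$ onto this line. All these matrices are diagonal. Up to $o(1)$ in the Frobenius norm, and omitting trailing zeros,

$$\theta(H_S-V)=\Big(\frac E{d_1},-\frac E{d_2}\Big),\quad\theta G_S=\Big(\frac E{d_1},0\Big),\quad\theta G_X=0,\quad D_X+D_S=2r.$$

Write

$$2r+(E/d_1,0)=d+\big[r-q+(E/d_1,0)\big].$$

The vector $d$ is orthogonal to the limiting line. The bracket is orthogonal to $d$, so it lies on that line. Hence $D_S\to r-q$ and $D_X\to r+q$. The claim on $\delta$ follows from $v_3=1+O(1/n)$. ∎

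The quantity $\delta^2$ is a sum of nonnegative terms over the diagonal. So if the two-dimensional data have $\delta(\mathrm{Diag}(v))<\tau$ and $\chi>0$, Lemma 7 gives $\limsup_n n\theta_n\le c$.

### 4.3. The Best Kernel Function

Put $L(t)=(1+t)\Lambda(t)$ and

$$a(t)=u\big(1-\Lambda(t)\big)+\Lambda(t)\,t\,(1-u+t)=u\big(1-L(t)\big)+tL(t).$$

Define

$$\Gamma_1=a(\beta)^2+a(-\alpha)^2,\quad\Gamma_2=a(\alpha)^2+a(-\beta)^2,\quad\gamma_\sigma(p)=\eta\sqrt{\max\{\Gamma_1,\Gamma_2\}}.$$

**Theorem 8.** *Fix a kernel $\psi$ and $\sigma\in(0,\infty]$. As $\tau\downarrow0$, both $\liminf_{n}n\theta_n(\psi,\tau,\sigma)$ and $\limsup_{n}n\theta_n(\psi,\tau,\sigma)$ equal*

$$c_\sigma\big(1-\gamma_\sigma(p)\,\tau\big)+o(\tau),\qquad p=\psi''(1)-1.$$

*Proof.* Write $\gamma=\gamma_\sigma(p)$.

*Lower bound.* Suppose it is false. Then there are $\epsilon>0$, a sequence $\tau\to0$, and failing steps from iterates with $\delta\le\tau$, such that

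$$n\ge\tau^{-8},\qquad n\theta\le c_\sigma\big(1-(\gamma+\epsilon)\tau\big).\tag{15}$$

These steps have $\|U-I\|_F\le\tau+o(\tau)$ and $\|R\|_F=O(\tau)$.

Failure is unchanged by replacing $Q$ with $-Q$, or by an orthogonal change of basis. So we may assume that the plus sign attains the maximum in Lemma 6, and that $Q=\mathrm{Diag}(q)$ with largest entry $q_1$ and smallest entry $q_2$. Then $\|q\|$ is bounded and

$$\|q\|^2\le n\theta\,h\big(\lambda(U^{-1}(R+Q))\big)+O(\tau^2)\le c_\sigma h(q)+O(\tau).\tag{16}$$

We claim that $\liminf N(q)\ge1$. Otherwise $N(q)\le s<1$ along a subsequence. Then $\|q\|_\infty\le s$ and $\sum f(q_i)\le4s^4\sigma^2$, so by Lemma 4 the steps eventually do not fail.

It follows that $\|q\|$ stays away from zero, and by (16) so does $h(q)$. Hence $J(q)\le c_\sigma+o(1)$. Lemma 3 now shows that $N(q)\to1$, that $J(q)\to c_\sigma$, and that Lemma 5 applies along a subsequence.

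Since $\chi\ge0$, (8) gives $N(q)\ge1+u\sum w_ie_i-o(\tau)$. Combining this with the first inequality of (16), with $J\ge c_\sigma N$, and with (6) and (7), we get

$$n\theta\ge c_\sigma\Big(1+\eta\sum_{i=1}^2a(\bar q_i)e_i\Big)-o(\tau)\ge c_\sigma(1-\gamma\tau)-o(\tau).$$

The last step uses $e_1^2+e_2^2\le\|U-I\|_F^2$. This contradicts (15).

*Upper bound.* Choose an extremal pair $\bar q$ and a unit vector $\hat e$ with $\eta\sum a(\bar q_i)\hat e_i=-\gamma$. For fixed $\epsilon\in(0,1)$ put

$$e=(1-\epsilon)\tau\hat e,\qquad v_i=1+e_i,\qquad q=\Big(1+u\sum w_ie_i+\epsilon\tau\Big)\bar q.$$

For small $\tau$ the hypotheses of Lemma 7 hold and $\delta(\mathrm{Diag}(v))<\tau$. By (8), applied with $U=\mathrm{Diag}(v)$, we also have $\chi>0$. By (6) and (7), the constant of Lemma 7 is

$$c=c_\sigma\big(1-(1-\epsilon)\gamma\tau+\epsilon\tau\big)+o(\tau).$$

Since $\epsilon$ is arbitrary, the proof is complete. ∎

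**Theorem 9.** *The function $\gamma_\sigma$ has a unique minimizer $p^*(\sigma)$ on $\mathbb R$. It is continuous in $\sigma\in(0,\infty]$, and*

$$p^*(\sigma)=1\ \text{ for }\sigma\le\sigma_0,\qquad0<p^*(\sigma)<1\ \text{ for }\sigma_0<\sigma<\infty,\qquad p^*(\infty)=0.$$

*In particular its range is $[0,1]$. If $\psi$ is a fixed kernel with $\psi''(1)\ne1+p^*(\sigma)$, then for all sufficiently small $\tau>0$,*

$$\limsup_{n}n\theta_n(\psi,\tau,\sigma)<\liminf_{n}n\theta_n(\psi_{p^*(\sigma)},\tau,\sigma).$$

*Proof.* With $t=\beta/\alpha$ we have

$$\Lambda(\alpha)=\frac{t(1+t^2)}{2(1+t)}\le\frac12,\qquad\Lambda(\alpha)+\Lambda(\beta)=\frac{1+t^2}{2t}\cdot\frac{1-t+t^2}{t}\ge1,$$

with equalities when $t=1$. Since also $\Lambda(\beta)\le1$, both $L(-\alpha)$ and $L(-\beta)$ are less than $1$. So $\Gamma_1$ and $\Gamma_2$ are strictly convex quadratics in $u$. Their maximum has a unique minimizer $u^*$, which is continuous in $\sigma$ by Lemma 2. We must locate $u^*=(1-p^*)/2$.

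Splitting $a$ into its even and odd parts gives

$$\Gamma_1-\Gamma_2=4\kappa\big(\Lambda(\beta)-\Lambda(\alpha)\big)(1-u)+K\,u(1-u),\tag{17}$$

with $K$ independent of $u$. Put $L_1=L(\beta)$ and $L_2=L(-\alpha)$. Then

$$0\le L_2\le\frac{1-\alpha}2,\qquad L_1+L_2=\Lambda(\alpha)+\Lambda(\beta)+\kappa(\beta^{-2}-\alpha^{-2}).$$

*The point $u=0$.* Here

$$\tfrac12\Gamma_1'(0)=\beta L_1(1-L_1)-\alpha L_2(1-L_2).$$

If $\alpha=\beta$, then $L_1+L_2=1$ and $\Gamma_1=\Gamma_2$, so $u^*=0$. If $\alpha>\beta$, then $L_1>1-L_2\ge1/2$. This gives $L_1(1-L_1)<L_2(1-L_2)$ and $\Gamma_1'(0)<0$. By (17), $\Gamma_1>\Gamma_2$ near $0$, so $u^*>0$.

*The point $u=1/2$.* With $x=L_1-1$,

$$\Gamma_1'(\tfrac12)=(1-L_2)\big(1-(1+2\alpha)L_2\big)-x(2\beta L_1-x).$$

By the bound on $L_2$, the first product is at least

$$\tfrac14(1+\alpha^2+2\alpha^3)=\alpha^2+\tfrac14(1-\alpha)^2(1+2\alpha).$$

The second product is at most $\alpha^2$. This is clear if $x\le0$. Otherwise $0<x\le\beta$, because $\Lambda(\beta)\le1$. Moreover, $\alpha(1+\beta)\le\alpha+\beta$ gives $2\beta L_1\le M:=(\alpha^2+\beta^2)/\beta$. Since $\beta\le M/2$, the product is at most $x(M-x)\le\beta(M-\beta)=\alpha^2$.

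For $\sigma<\infty$ we have $\alpha<1$, so $\Gamma_1'(1/2)>0$. By (17), $\Gamma_2'(1/2)\ge\Gamma_1'(1/2)$. Hence $u^*<1/2$.

*The case $\sigma=\infty$.* Now $\alpha=1$ and $\kappa=\beta^3$, so

$$\Gamma_1=u^2+\beta^2(1+\beta-u)^2,\qquad\Gamma_1-\Gamma_2=4\beta^3(1-\beta^3)(1-u)^2\ge0.$$

Since $\Gamma_1'(1/2)=1-\beta^2-2\beta^3=0$, we get $u^*=1/2$.

The last assertion follows from Theorem 8. ∎

Table 1 gives rounded values of these formulas.

**Table 1. The constants for three tolerances.**

| $\sigma$ | $\alpha$ | $\beta$ | $c_\sigma$ | $p^*$ | $\gamma_\sigma(p^*)$ | $\gamma_\sigma(1)$ |
|---|---|---|---|---|---|---|
| $\sigma_0$ | 0.492 | 0.492 | 1.966 | 1 | 1.603 | 1.603 |
| $1/\sqrt2$ | 0.847 | 0.583 | 3.062 | 0.237 | 1.418 | 1.610 |
| $\infty$ | 1 | 0.657 | 3.611 | 0 | 1.271 | 1.521 |

In a narrow neighborhood, the gain from the best kernel is proportional to $\tau$. In a wider one, the kernel can change the order of the threshold.

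**Proposition 10.** *We have $n\theta_n(\psi_1,1,\infty)\to0$, whereas $\liminf_n n\theta_n(\psi_0,1,\infty)>0$.*

*Proof.* For $\psi_1$, choose $v$ so that $r=(1-\epsilon,0)$, and let $q=(0,-1-\epsilon)$. Then $\delta(\mathrm{Diag}(v))=1-\epsilon$ and $v_2+r_2+q_2=-\epsilon$. Since $E=4\epsilon$, Lemma 7 gives failing steps with $c=O(\epsilon)$.

For $\psi_0$ we have $R=(I-U)/2$ and $U+R=(I+U)/2$. Let $\delta(V)\le1$. Each eigenvalue $t\le1+\sqrt2$ of $V$ satisfies $(1-t)^2\le\frac12(1/t-t)^2$. So, with $v=\lambda_{\min}(V)$,

$$(1+v)^2-\|I-V\|_F^2\ge4v-2+\tfrac12(1/v-v)^2.$$

The right side is positive for $v\ge1/2$. For $\sqrt2-1\le v\le1/2$ it exceeds $-\frac12+\frac98$. Hence $\lambda_{\min}(U+R)^2-\|R\|_F^2$ is bounded below by a positive constant for large $n$.

By Lemma 6, $\|Q\|_F^2-\|R\|_F^2\le O(n\theta+n^{-1/4})$. So $U_\pm\succ0$ when $n$ is large and $n\theta$ is below a suitable constant. ∎

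### 4.4. Monotone Complementarity Problems

The algorithm also applies to monotone semidefinite linear complementarity problems (SDLCPs) [12]. In (2) and (4), one replaces $\mathcal L\times\mathcal L^\perp$ by a subspace of $\mathbb S^n\times\mathbb S^n$ of dimension $n(n+1)/2$ whose elements satisfy $\langle Y,Z\rangle\ge0$. The version with diagonal matrices and a subspace of dimension $n$ is the monotone linear complementarity problem (LCP). We define $\theta_n$ for these classes as before.

Starting from linear optimization, one may allow noncommuting matrices or monotonicity without changing the constant. Allowing both lowers it.

**Theorem 11.** *For every fixed kernel, $n\theta_n(\psi,0,\infty)$ tends to $c_\infty=3.610\ldots$ for SDP and for monotone LCPs. It tends to $8(\sqrt2-1)=3.313\ldots$ for monotone SDLCPs.*

*Proof.* Here $V=I$, and $\|R\|_F=o(1)$ for $\theta\le4/n$. So a failing step has $\|Q\|_2\ge1-o(1)$.

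For SDP, Lemmas 6 and 3 then give $n\theta\ge c_\infty-o(1)$. Lemma 7, with $v=(1,1)$ and $q=(1+\epsilon)(\beta,-1)$, gives the matching examples for both SDP and LCPs.

In the monotone case (12) is lost. But (10) and (11) hold with "$\le$", so $Q$ stays bounded and (13) and (14) remain valid. Apply monotonicity to the second pair in (9), and to that pair plus $\theta$ times the first. This gives

$$\|Q\|_F^2\le\langle Q,G_S'-G_X'\rangle+o(1),\qquad\|Q\|_F^2\le\langle Q,F_X'-F_S'\rangle+o(1).\tag{18}$$

Put $\xi_1=Tr(G_S'+G_X')$ and $\xi_2=Tr(F_X'+F_S')$. For failing steps, both stay away from zero by (18). By (14), $\xi_1+\xi_2\le n\theta+o(1)$.

*Lower bound for LCPs.* We may take $\Pi$ diagonal. Let $\Sigma$ be diagonal, with entry $1$ where $(H_S)_{ii}\ge(H_X)_{ii}$ and $-1$ elsewhere. We have

$$\sum_i\min\{(H_X)_{ii},(H_S)_{ii}\}^2\le\langle H_X,H_S\rangle\le n.$$

So, up to $o(1)$ in the Frobenius norm,

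$$G_S'-G_X'=\Sigma(G_S'+G_X'),\qquad F_X'-F_S'=-\Sigma(F_X'+F_S').$$

With $q=\lambda(\Sigma Q)$, (18) gives $\|q\|^2\le\min\{q_+\xi_1,q_-\xi_2\}+o(1)\le n\theta h(q)+o(1)$. Lemma 3 gives $n\theta\ge c_\infty-o(1)$.

*Lower bound for SDLCPs.* Let

$$Z=(G_S'-G_X')/\xi_1+(F_X'-F_S')/\xi_2.$$

Its trace norm is at most $2$. Also $Z\preceq M_1+M_2$, where $M_1=G_S'/\xi_1$ and $M_2=F_X'/\xi_2$ have trace at most $1$. By (13) and $\langle H_X,H_S\rangle\le n$, we have $\|M_1^{1/2}M_2^{1/2}\|_F^2=\langle M_1,M_2\rangle=o(1)$.

Comparing the two Gram matrices of $[\,M_1^{1/2}\ \ M_2^{1/2}\,]$ gives $\|M_1+M_2\|_2\le1+o(1)$. The same argument applies to $-Z$, so $\|Z\|_2\le1+o(1)$.

Let $s_1\ge s_2$ be the two largest singular values of $Q$. By (18) and von Neumann's trace inequality,

$$\frac{4(s_1^2+s_2^2)}{\xi_1+\xi_2}\le\langle Q,Z\rangle+o(1)\le s_1+s_2+o(1).$$

Since $s_1\ge1-o(1)$ and $(1+t^2)/(1+t)\ge2(\sqrt2-1)$ for $t\ge0$, we get $n\theta\ge8(\sqrt2-1)-o(1)$.

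*An example for SDLCPs.* Let $c>8(\sqrt2-1)$ and $\theta=c/n$. Choose $\omega<1/2$ and $\epsilon>0$ with $c\omega>4(\sqrt2-1)(1+\epsilon)$. Put $\nu=n^{-2}$, $X^*=\mathrm{Diag}(0,1,0,\dots,0)$, $S^*=0$, and

$$X=\mathrm{Diag}\Big(\omega n,\frac1{\omega n},\frac1n,\dots,\frac1n\Big),\qquad S=\nu X^{-1}.$$

Then $V=I$, $G_S=X$, $F_X=\omega nX^*$ and $F_S=0$, and $G_X$ is diagonal with entries $O(1/n)$. Prescribe $D_X=\rho I+Q_0$ and $D_S=\rho I-Q_0$, where $\rho=O(1/n)$ is fixed by the last equation of (4) and

$$Q_0=\frac{1+\epsilon}{\sqrt2}\begin{pmatrix}1&\sqrt2-1\\ \sqrt2-1&1\end{pmatrix}\oplus0.$$

Consider the quadratic form $(Y,Z)\mapsto\langle Y,Z\rangle$ on the span of the two pairs in (9). Its value on the first pair is $(1-2\omega)n+O(1)$. Its value on the second tends to $c\omega(Q_0)_{11}-\|Q_0\|_F^2>0$. The mixed term is $\omega n\big((Q_0)_{22}-(Q_0)_{11}\big)+O(1)=O(1)$. So the form is positive definite for large $n$.

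On this span, $Y+Z\mapsto Y-Z$ is therefore a well-defined contraction. Extend it by zero on the orthogonal complement of its domain, and call the extension $\mathcal K$. The pairs with $Y-Z=\mathcal K(Y+Z)$ form a monotone subspace of dimension $n(n+1)/2$.

Undoing the scaling and translating by $(X^*,S^*)$ gives an SDLCP. It has $(X,S)$ as a center, and the prescribed direction is its feasibility step. The step fails because $\lambda_{\min}(V+D_S)=\rho-\epsilon<0$. ∎

### 4.5. Iteration Bound

We return to SDP with $\sigma=1/\sqrt2$ and general $\zeta$. Let $r_b^0$ and $R_C^0$ be the initial residuals. When $\delta\le1/\sqrt2$, a full NT centering step is strictly feasible and gives proximity at most $\delta^2$ [13].

Fix a kernel and $0<c<c_{1/\sqrt2}=3.062\ldots$. By Theorem 8, the algorithm with $\theta=c/n$ is well defined for all sufficiently small $\tau$ and all $n\ge n_0(\psi,c,\tau)$. Each main iteration needs at most $\lceil\log_2\log_2(1/\tau^2)\rceil$ centering steps. Since $Tr(XS)\le2n\mu$ when $\delta\le1/3$, accuracy $\varepsilon$ is reached within

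$$\Big\lceil\frac nc\log\frac{\max\{2n\zeta^2,\|r_b^0\|,\|R_C^0\|_F\}}{\varepsilon}\Big\rceil$$

main iterations.

Conversely, $\theta_n$ does not increase with $\tau$. So $\limsup_n n\theta_n\le c_{1/\sqrt2}$ for every fixed kernel and every $\tau>0$. For large $n$, the estimate of [1] thus holds with an update $24$ times as large if $\tau$ is small enough. With an update $25$ times as large, it is false for every fixed kernel and every $\tau>0$.

## 5. Concluding Remarks

For large $n$ and to first order in $\tau$, the family (1) contains a best kernel for every tolerance $\sigma$, and each member is best for some $\sigma$. For the tolerance used in [1], the best member is not the Newton direction.

The remainder in Theorem 8 is not explicit, so the ranking is proved for sufficiently small $\tau$ and not specifically for $\tau=1/16$. We have not treated kernels that depend on $\tau$ or $n$, or the comparison of kernels along actual runs. These questions remain open here.
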